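# SIGNXOR BEYOND CONTRACTION: THE RATE OF SGD AT EVERY DISTORTION LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SignXOR (Adikari & Draper, 2020) saves communication by corrupting gradient signs with probability $\alpha$. Its authors prove that, with two-way error-feedback, it matches the leading term of the SGD bound when $\alpha=\mathcal O(d^{-2})$, where $d$ is the dimension. Their experiments use $\alpha$ as large as $0.9$. We first show that SignXOR is a $\delta$-compressor exactly when $\alpha<1/4$. This extends the guarantee for the unmodified algorithm to a range independent of $d$. We then go beyond contraction. When a link encodes against its own previous message, we prove that its error is stable for every $\alpha<1$, with a worst-case amplification of exact order $d/(1-\alpha)$. Consequently, after either of two one-line changes at the workers, two-way SignXOR matches the leading term of SGD for every $\alpha<1$, without a bounded-gradient assumption. The dimension factor in the second-order term falls from $d^4$ to $\sqrt d$, and the message length provably falls below one bit per coordinate.

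## 1 INTRODUCTION

Distributed training exchanges model-sized vectors in every iteration, so its speed is often limited by the network. Sending signs reduces the cost to one bit per coordinate. SignXOR aims lower. It records which signs agree with those of the previous message, erases each agreement with probability $\alpha$, and applies a lossless code to the resulting sparse vector. Error-feedback is meant to repair the erasures later.

Adikari & Draper (2020) justify the scheme in two steps. Their Theorem 1 shows that SignXOR is a $\delta$-compressor if
$$\alpha<\tfrac14\big(1-\sqrt{1-1/d}\big)^2 .$$
Their Theorem 2 shows that, under bounded gradients, two-way error-feedback with a $\delta$-compressor satisfies the SGD bound up to an additive $\mathcal O(\delta^{-4}T^{-3/4})$ after $T$ iterations. In this range of $\alpha$, the probability that a message contains even one erasure is below $1/(4d)$. The guarantee therefore applies only where SignXOR is almost identical to Scaled-sign.

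Our contributions are as follows. We determine the exact contraction constant of SignXOR. We construct a potential function that controls the accumulated error when contraction fails, and we give a matching lower bound. We deduce convergence at the rate of SGD, with the same leading constant, for the unmodified algorithm when $\alpha<1/4$ and for two variants when $\alpha<1$.

**Notation:** We write $\varepsilon=1-\alpha$, $\|\cdot\|$ for the Euclidean norm, and $\odot$ for the entrywise product. We set $\operatorname{sgn}(0)=1$ and $t_+=\max(t,0)$. Scalar functions, and addition of scalars, act on vectors entrywise. The average of the entries of $z\in\mathbb R^d$ is $\langle z\rangle=\frac1d\sum_j z[j]$. For a random scalar or vector sequence,
$$\operatorname{rms}(z)=\Big(\frac1T\sum_{k=0}^{T-1}\mathbb E\|z_k\|^2\Big)^{1/2}.$$

## 2 RELATED WORK

Error-feedback was used for gradient compression by Seide et al. (2014). Stich et al. (2018) and Karimireddy et al. (2019) analyzed it for $\delta$-compressors, which are maps satisfying $\mathbb E\|C(x)-x\|^2\le(1-\delta)\|x\|^2$ for some $\delta>0$. Zheng et al. (2019) and Tang et al. (2019) treated two-way compression. We use the error-corrected iterates of these papers. We also follow Stich & Karimireddy (2020) in separating gradient from noise and absorbing the gradient part into the descent inequality.

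Later work gives nearly optimal algorithms (Huang et al., 2022), removes assumptions by using momentum (Fatkhullin et al., 2023), and develops tight analyses (Berg Thomsen et al., 2026). These results require contractive or unbiased compressors. For $\alpha\ge1/2$, no positive multiple of SignXOR belongs to either class. Adikari & Draper (2021) replace contraction by an assumed bound on the mean squared error. For SignXOR, establishing an error bound is the main difficulty. We know of no earlier convergence guarantee for SignXOR at a dimension-independent $\alpha>0$.

Adding correction terms to an energy whose dissipation degenerates is the strategy of hypocoercivity (Villani, 2009). One of our corrections is the square of the third L-moment of Hosking (1990). The correction in Lemma 3 is modeled on the Poisson-equation method for Markov chains (Meyn & Tweedie, 2009).

## 3 ALGORITHM: SIGNXOR AND TWO VARIANTS

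**Compression and decompression:** The encoder receives $x\in\mathbb R^d$ and a reference $y\in\{\pm1\}^d$ known to the decoder. If $\operatorname{sgn}(x[j])=y[j]$, it sets $b[j]=1$ with probability $\varepsilon$. In all other cases it sets $b[j]=0$. All coin tosses are fresh and independent. The message consists of $b$ and $a=\langle|x|\rangle$. The decoder forms $s=y\odot(2b-1)$ and outputs $C^y_\alpha(x)=as$.

**Links:** A link with scale $\theta\in(0,1]$ takes inputs $g_k$ and references $y_k$. Starting from $e_0=0$, it computes
$$x_k=e_k+g_k,\qquad a_ks_k=C_\alpha^{y_k}(x_k),\qquad e_{k+1}=x_k-\theta a_ks_k, \tag{1}$$
and delivers $\theta a_ks_k$. We call the link *self-referenced* if $\theta=1$ and $y_{k+1}=s_k$. The initial reference is arbitrary.

**Algorithm 1 (two-way SignXOR).** For $k=0,\dots,T-1$:

1. Each worker $i=1,\dots,n$ feeds its stochastic gradient $g_k^i$ at $w_k$ into its own link.
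2. The master feeds the average of the delivered vectors into a self-referenced link and broadcasts the output $a_ks_k$.
3. All workers set $w_{k+1}=w_k-\eta a_ks_k$.

We consider three configurations of the worker links. The last column defines a parameter used in Theorem 3.

| Configuration | Worker's reference | $\theta$ | Range | $\kappa$ |
|---|---|---|---|---|
| (O) original | master's previous signs | $1$ | $0\le\alpha<1/4$ | $1-4\alpha$ |
| (S) self-referenced | own previous signs | $1$ | $0\le\alpha<1$ | $(1-\alpha)^2$ |
| (D) damped | master's previous signs | $\varepsilon/12$ | $0\le\alpha<1$ | $(1-\alpha)^2$ |

**Remarks:** Configuration (O) is the algorithm of Adikari & Draper (2020) with a constant step size and with errors measured in units of $\eta$. Configuration (S) requires the master to store $d$ bits per worker. Configuration (D) needs no extra storage. Neither changes the message format or the downlink.

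The original algorithm uses $\operatorname{sgn}(a_ks_k)$ as the next reference. This differs from $s_k$ only when $a_k=0$. In that case the master's error $e_{k+1}$ is zero, and our proof for (O) applies under either convention.

## 4 THEORETICAL GUARANTEES

We first locate the point at which contraction fails. We then bound the error of one link beyond that point, and finally apply this bound to Algorithm 1.

**SignXOR is a $\delta$-compressor exactly when $\alpha<1/4$:**

**Theorem 1.** *For all $x$ and $y$,*
$$\mathbb E\|C_\alpha^y(x)-x\|^2\le\|x\|^2-(1-4\alpha)\frac{\|x\|_1^2}{d},$$
*with equality when $y=\operatorname{sgn}(x)$. For $\alpha<1/4$, the largest $\delta$ valid for all references is $(1-4\alpha)/d$. For $\alpha\ge1/4$, SignXOR is not a $\delta$-compressor. For $\alpha\ge1/2$, neither is any positive multiple of it.*

The proof is in Appendix A.1. The case $\alpha=0$ is the Scaled-sign identity of Karimireddy et al. (2019).

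**Stability without contraction:** We allow the inputs of a link to depend on the past. We assume that $g_k=f_k+\xi_k$, where both terms are square integrable and $\mathbb E[e_k^\top\xi_k]=0$. The choice $\xi_k=0$ is always permitted. Put
$$\gamma_k=\|f_k\|_\infty+\|\xi_k\|/\sqrt d .$$

**Theorem 2.** *Consider a self-referenced link.*

*(a) For every $\alpha\in[0,1)$ and all $d,T\ge1$,*
$$\operatorname{rms}(a)\le\frac{1700}{1-\alpha}\operatorname{rms}(\gamma),\qquad \operatorname{rms}(e)\le\frac{3400\,d}{1-\alpha}\operatorname{rms}(\gamma).$$

*(b) Let $d\ge2$ and $g_k=f_k=(1,0,\dots,0)$, so that $\gamma_k=1$. For every $\alpha\in[0,1)$,*
$$\liminf_{k\to\infty}\mathbb E a_k\ge\frac1{4(1-\alpha)},\qquad \liminf_{k\to\infty}\mathbb E\|e_k\|\ge\frac d{4(1-\alpha)}-\frac12 .$$
*For $\alpha=1$, we have $\|e_k\|\ge k/2$.*

Thus the range of $\alpha$ and the orders of growth in part (a) are optimal. The proof is in Appendix A.2. Its starting point is geometric. After multiplication by the reference, one step reflects some positive entries about zero and then applies the same reflection and translation to all entries. We build a potential that the second operation cannot increase.

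**Convergence rate:** Let $F$ have an $L$-Lipschitz gradient and be bounded below by $F_*$. Put $\Delta=F(w_0)-F_*$. Conditionally on the past, let the $g_k^i$ be independent across workers, with means $f_k^i$ and variances at most $\sigma^2$. Assume that
$$\frac1n\sum_i f_k^i=\nabla F(w_k),\qquad \frac1n\sum_i\|f_k^i-\nabla F(w_k)\|^2\le\zeta^2 .$$
Adikari & Draper (2020) take $\zeta=0$ and also assume bounded gradients. Define
$$B=\frac{2\Delta/(\eta T)+L\eta\sigma^2/n}{2-L\eta},\qquad \nu^2=\zeta^2+\frac{\sigma^2}d .$$
The quantity $B$ is the standard bound for uncompressed SGD.

**Theorem 3.** *Run Algorithm 1 in configuration (O), (S) or (D), with $\alpha$ in the stated range. Let $K=C_0d/\kappa$, where $C_0$ is an absolute constant ($10^7$ suffices). If $\tau=L\eta K\le1/4$, then*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E\|\nabla F(w_k)\|^2\le(1+2\tau)B+2\tau\nu\sqrt B+3\tau^2\nu^2. \tag{2}$$
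*In particular, if $\zeta=0$, $\eta=1/(L\sqrt T)$ and $T\ge16K^2$, then*
$$\mathbb E\Big[\min_{k<T}\|\nabla F(w_k)\|^2\Big]\le\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1}+\mathcal O\Big(\frac{\sqrt d}{\kappa\,T^{3/4}}+\frac d{\kappa^2\,T}\Big), \tag{3}$$
*where the implied constant depends only on $L\Delta$ and $\sigma$.*

The proof is in Appendix A.3. The first term of (3) is exactly the leading term of Adikari & Draper (2020). Their second term has order at least $d^4T^{-3/4}$, because $\delta\le1/d$.

**Message length:** For $1/2\le\alpha<1$, encode $b$ with the Shannon code for $d$ independent Bernoulli($\varepsilon$) bits. A vector with $\ell$ ones has length at most
$$1+\ell\log_2(1/\varepsilon)+(d-\ell)\log_2(1/\alpha).$$
This expression is affine and nondecreasing in $\ell$, and $\mathbb E\ell\le\varepsilon d$ for every input. Each message therefore costs one scalar and at most $dH(\alpha)+1$ bits in expectation, where $H$ is the binary entropy. As in the original analysis, we treat the scalar as exact.

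## 5 NUMERICAL VALUES

We report no new experiments, but the guarantees can be evaluated at the published settings. For ResNet-50, where $d\approx2.6\times10^7$, the earlier theorem requires $\alpha<10^{-16}$. Theorem 3 permits $\alpha<1/4$ for the same algorithm. In configurations (S) and (D), it also covers $\alpha=0.7$, $0.9$ and $0.99$. At this dimension, the corresponding messages use at most $0.89$, $0.47$ and $0.09$ bits per coordinate in expectation, in both directions and for all inputs. The constant $C_0$ is not optimized and should not be used to choose practical step sizes.

## 6 CONCLUSIONS AND FUTURE WORK

SignXOR loses contraction at $\alpha=1/4$, but a self-referenced link remains stable for every $\alpha<1$. This gives the leading term of SGD with arbitrarily few bits per coordinate, up to a constant overhead per message.

Two questions remain open. For $\alpha\ge1/4$, we prove stability of the original downlink, but not of the undamped uplinks that share the master's reference. Also, the factor $(1-\alpha)^{-1}$ is optimal for one link, but we do not know whether two links in series require $(1-\alpha)^{-2}$.

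# A APPENDIX

For one call to the encoder, put $u=y\odot x$ and define
$$a=\langle|u|\rangle,\qquad m=\langle u\rangle,\qquad P=\langle u_+\rangle,\qquad R=\langle b\odot u\rangle,\qquad W=P-R .$$
Then $a=2P-m$. We have $b[j]=0$ when $u[j]<0$, and $b[j]$ is Bernoulli($\varepsilon$) when $u[j]>0$. Hence $0\le R,W\le P$. Over the coins of this call, $\mathbb ER=\varepsilon P$ and $\mathbb EW=\alpha P$. A subscript $k$ denotes the value of a quantity at step $k$.

## A.1 PROOF OF THEOREM 1

*Proof.* We have $\langle s\odot x\rangle=2R-m=a-2W$. Expanding the square gives, for every $\theta>0$,
$$\mathbb E\langle(x-\theta as)^2\rangle=\langle x^2\rangle-2\theta a(a-2\alpha P)+\theta^2a^2. \tag{4}$$
Take $\theta=1$ and use $P\le a$, which is an equality when $y=\operatorname{sgn}(x)$. This proves the inequality in the theorem and its equality case.

For $\alpha<1/4$, the value of $\delta$ follows from $\|x\|_1\ge\|x\|$, with equality at a coordinate vector. For the last two claims take $x=y$, so that $P=a=1$. The right side of (4) becomes $1-2\theta(1-2\alpha)+\theta^2$. This is at least $1$ if $\theta=1$ and $\alpha\ge1/4$, or if $\alpha\ge1/2$. $\square$

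## A.2 PROOF OF THEOREM 2

**Two estimates for every link.** From (1), $\|e_{k+1}\|\le\|x_k\|_1+a_k\sqrt d\le2da_k$. Therefore
$$\operatorname{rms}(e)\le2d\operatorname{rms}(a). \tag{5}$$
Also, $\langle|g_k|\rangle\le\langle g_k^2\rangle^{1/2}\le\gamma_k$, and so $\langle|e_k|\rangle\le a_k+\gamma_k$. Using $\mathbb E[e_k^\top\xi_k]=0$ and $\|f_k\|_\infty\le\gamma_k$, we obtain
$$\mathbb E\big[\langle x_k^2\rangle-\langle e_k^2\rangle\big]=\mathbb E\big[2\langle e_k\odot f_k\rangle+\langle g_k^2\rangle\big]\le\mathbb E[2a_k\gamma_k+3\gamma_k^2]. \tag{6}$$

**One self-referenced step.** Let $v=(1-2b)\odot u$. This vector reflects the selected entries of $u$ about zero, so $|v|=|u|$. The new error, multiplied by the new reference, is
$$u'=s\odot(x-as)=-v-a .$$
Define
$$Z=\langle(-u-a)_+\rangle,\qquad \bar P=\langle\min(u_+,a)\rangle,\qquad S=\langle b\odot\min(u,a)\rangle .$$
Then $\mathbb ES=\varepsilon\bar P$. Since $\langle v\rangle=m-2R$, and $u'[j]=-u[j]-a$ wherever $u[j]<0$, we have
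$$\langle u'\rangle=-2W\le0,\qquad \langle u'_+\rangle\ge Z. \tag{7}$$

**The potential.** Let $c(u)$ be the expected median of three entries of $u$ sampled independently and uniformly. Define
$$V(u)=\langle(u-m)^2\rangle,\qquad U(u)=\langle(u-c(u))^2\rangle,\qquad J(u)=\int_0^{a}\big(\langle|u+t|\rangle-t\big)\,dt,$$
where $m$ and $a$ are computed from the argument. Our potential is
$$\Phi=V+U+42J .$$
Since $\langle|u+t|\rangle\ge a-t$, we have $J\ge0$. By (7), the mean absolute deviation of $u'$ from its mean is at least $2Z$. Hence
$$\Phi(u')\ge V(u')\ge4Z^2. \tag{8}$$

For $t\ge0$, let $p_+(t)$ and $p_-(t)$ be the fractions of entries of $u$ above $t$ and below $-t$, respectively. Put $\psi(p)=3p^2-2p^3$. This is the probability of at least two successes in three trials with success probability $p$. Thus
$$c(u)=\int_0^\infty\big(\psi(p_+(t))-\psi(p_-(t))\big)\,dt. \tag{9}$$
On $[0,1]$ we have $p^2\le\psi(p)\le3p^2$ and $0\le\psi'(p)\le\min(3/2,6p)$.

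**Lemma 1.** *We have $|c(u)|\le\frac32\langle|u|\rangle$. Let $\Psi(u)=\Phi(u)-2\langle u^2\rangle$. If $\langle|u|\rangle,\langle|\tilde u|\rangle\le M$ and $\langle|u-\tilde u|\rangle\le\gamma$, then $|\Psi(u)-\Psi(\tilde u)|\le97M\gamma$.*

*Proof.* By (9) and $0\le\psi'\le3/2$,
$$|c(u)-c(\tilde u)|\le\tfrac32\int_0^\infty\big(|p_+-\tilde p_+|+|p_--\tilde p_-|\big)\,dt\le\tfrac32\langle|u-\tilde u|\rangle .$$
Taking $\tilde u=0$ gives the first claim.

Next, $\Psi=-m^2-2mc+c^2+42J$. The first three terms change by at most $2M\gamma$, $6M\gamma$ and $4.5M\gamma$. The integrand of $J$ has absolute value at most $M$. Both the integrand and the upper limit change by at most $\gamma$, so $J$ changes by at most $2M\gamma$. The total is at most $96.5M\gamma$. $\square$

**Lemma 2.** *For every $u$, over the coins of one step,*
$$\mathbb E\Phi(u')\le\Phi(u)-\varepsilon D,\qquad\text{where}\quad D=(2+4\varepsilon)P^2-7Pm-4PZ .$$

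*Proof.* We first pass from $v$ to $u'$, and then from $u$ to $v$.

*Step 1: $\Phi(u')\le\Phi(v)$.* Both $V$ and $U$ are invariant under a common reflection and translation. For $J$, let $\varphi(t)=\langle|v+t|\rangle$ and $h=\langle|u'|\rangle-a$. Then
$$J(v)=\int_0^a\varphi(t)\,dt-\frac{a^2}2,\qquad J(u')=\int_{-h}^a\varphi(t)\,dt-\frac{(a+h)^2}2 .$$
The function $\varphi$ is $1$-Lipschitz and $\varphi(0)=a$. For either sign of $h$, it follows that
$$J(u')-J(v)=\int_{-h}^0(\varphi(t)-a)\,dt-\frac{h^2}2\le0 .$$

*Step 2: the change in $V$.* We have $V(v)-V(u)=m^2-(m-2R)^2=4Rm-4R^2$. By Jensen's inequality,
$$\mathbb EV(v)-V(u)\le\varepsilon(4Pm-4\varepsilon P^2). \tag{10}$$

*Step 3: the change in $J$.* For $z\ge0$ and $0\le t\le a$ with $a>0$,
$$|z+t|-|{-z}+t|=2\min(z,t)\ge\frac{2t}a\min(z,a).$$
Average this over the reflected entries and integrate in $t$. We get $J(v)\le J(u)-aS$, which is also true when $a=0$. Hence
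$$\mathbb EJ(v)-J(u)\le-\varepsilon a\bar P. \tag{11}$$

*Step 4: two bounds on $c$.* The function $p=p_++p_-$ takes values in $[0,1]$ and has integral $a$. Every nonnegative, nonincreasing, integrable function $q$ therefore satisfies
$$\int_0^\infty pq\,dt\le\int_0^a q\,dt. \tag{12}$$
To see this, integrate the pointwise inequality $(\mathbf 1_{[0,a]}-p)(q-q(a))\ge0$.

Let $\beta(t)$ be the fraction of indices with $b[j]=1$ and $u[j]>t$. Passing from $u$ to $v$ replaces $(p_+,p_-)$ by $(p_+-\beta,\,p_-+\beta)$. From (9), $0\le\psi'(z)\le6z$ and (12),
$$0\le c(u)-c(v)\le\int_0^\infty\big[(6p_+\beta-3\beta^2)+(6p_-\beta+3\beta^2)\big]dt\le6\int_0^a\beta\,dt=6S. \tag{13}$$

Next, (12) gives $\int_0^\infty\psi(p_+)\le3\int_0^\infty pp_+\le3\bar P$. Also, $\psi(p_-)\ge p_-^2\ge p_--\frac14$, and $\int_0^ap_-=P-m-Z$. Discard the part of $\int\psi(p_-)$ beyond $a$ in (9), and use $a=2P-m$. This gives
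$$c(u)\le3\bar P-(P-m-Z)+\frac a4=3\bar P-\frac P2+\frac{3m}4+Z. \tag{14}$$

*Step 5: the change in $U$.* Expanding the squares gives
$$U(v)-U(u)=4R\,c(v)+\big(c(u)-c(v)\big)\big(2m-c(u)-c(v)\big).$$
The last factor is at most $5a$ by Lemma 1. By (13), $U(v)-U(u)\le4R\,c(u)+30aS$. Taking expectations, and using (14) and $P\le a$, yields
$$\mathbb EU(v)-U(u)\le\varepsilon\big(42a\bar P-2P^2+3Pm+4PZ\big). \tag{15}$$
Add (10), (15) and $42$ times (11), and apply Step 1. $\square$

The quantity $D$ can be negative at a single step. We now show that its negative terms are compensated at neighboring steps, up to the effect of the inputs.

*Proof of Theorem 2(a).* Put $\Pi=\operatorname{rms}(P)$, $\Gamma=\operatorname{rms}(\gamma)$, $u'_{-1}=0$ and $W_{-1}=0$. Self-reference gives $u'_{k-1}=y_k\odot e_k$ and $u_k=u'_{k-1}+y_k\odot g_k$. By (7),
$$|m_k+2W_{k-1}|\le\gamma_k,\qquad Z_k\le P_{k+1}+\gamma_{k+1}. \tag{16}$$
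In particular, $a_k=2P_k-m_k\le2P_k+2W_{k-1}+\gamma_k$. Since $0\le W_k\le P_k$,
$$\operatorname{rms}(a)\le4\Pi+\Gamma. \tag{17}$$

We bound $\sum_k\mathbb ED_k$ from below. First, (16) and $P_kW_{k-1}\ge0$ give
$$-7P_km_k\ge4P_kW_{k-1}-7P_k\gamma_k .$$
The quantities $P_k$ and $Z_k$ are determined before the coins of step $k$, and the conditional mean of $W_k$ is $\alpha P_k$. For $k\le T-2$, (16) therefore implies
$$\mathbb E[P_kZ_k]=\mathbb E[(W_k+\varepsilon P_k)Z_k]\le\mathbb E\big[W_kP_{k+1}+\varepsilon P_kP_{k+1}+2P_k\gamma_{k+1}\big].$$
At the last step, (8) gives $4P_{T-1}Z_{T-1}\le P_{T-1}^2+\Phi(u'_{T-1})$.

On summing, the products $W_kP_{k+1}$ cancel. By Cauchy–Schwarz, the remaining terms give
$$\sum_{k<T}\mathbb ED_k\ge T(\Pi^2-15\Pi\Gamma)-\mathbb E\Phi(u'_{T-1}). \tag{18}$$

For an upper bound, let $I_k=\Phi(u_k)-\Phi(u'_{k-1})$. Lemma 2 and $\Phi(0)=0$ give
$$\varepsilon\sum_{k<T}\mathbb ED_k\le\sum_{k<T}\mathbb EI_k-\mathbb E\Phi(u'_{T-1}). \tag{19}$$
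By (6), and by Lemma 1 with $M=a_k+\gamma_k$,
$$\mathbb EI_k\le\mathbb E[101a_k\gamma_k+103\gamma_k^2].$$
Together with (17), this gives $\sum_k\mathbb EI_k\le T(404\Pi\Gamma+204\Gamma^2)$.

Combine (18) and (19). Since $\varepsilon\le1$ and $\Phi\ge0$, we obtain
$$\varepsilon\Pi^2\le419\Pi\Gamma+204\Gamma^2 .$$
It follows that $\Pi\le420\Gamma/\varepsilon$. Now (17) gives $\operatorname{rms}(a)\le1681\Gamma/\varepsilon$, and (5) completes the proof. $\square$

*Proof of Theorem 2(b).* We prove by induction that $u_k[j]=-\mu_k$ for all $j\ge2$, for a common value $\mu_k$ satisfying
$$0\le d\mu_k\le z_k-1,\qquad\text{where}\quad z_k=x_k[1]+\mu_ky_k[1].$$
Initially $\mu_0=0$ and $z_0=1$.

Assume the claim at step $k$. Since $d\ge2$, we have $x_k[1]-\mu_k\ge z_k-2\mu_k\ge1$. For $j\ge2$ we have $s_k[j]x_k[j]=\mu_k$, because either the entry is zero or $b_k[j]=0$. These entries therefore keep a common value at the next step, with
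$$\mu_{k+1}=a_k-\mu_k=\frac{x_k[1]-\mu_k}d>0 .$$
Since $x_k[1]>0$, the event $b_k[1]=1$ forces $y_k[1]=1$. Hence
$$z_{k+1}=x_k[1]+1-\mu_ks_k[1]=z_k+1-2\mu_kb_k[1].$$
Finally, $2b_k[1]\le1+y_k[1]$ gives
$$d\mu_{k+1}=z_k-\mu_k(1+y_k[1])\le z_{k+1}-1 .$$
This completes the induction.

Taking expectations, we find $\mathbb Ez_{k+1}\ge(1-2\varepsilon/d)\mathbb Ez_k+1$. Thus $\liminf_k\mathbb Ez_k\ge d/(2\varepsilon)$ when $\varepsilon>0$. When $\varepsilon=0$, we have $z_k=k+1$. The claims follow from
$$e_k[1]=x_k[1]-1\ge z_k-1-\mu_k\ge\frac{z_k-1}2,\qquad a_k\ge\frac{x_k[1]}d\ge\frac{z_k}{2d}.\qquad\square$$

## A.3 PROOF OF THEOREM 3

The gradient of $F$ grows at most linearly, and $\|as\|\le\|x\|$. By induction, all iterates and errors are therefore square integrable. For worker $i$, the decomposition $g_k^i=f_k^i+\xi_k^i$ satisfies $\mathbb E[(e_k^i)^\top\xi_k^i]=0$.

**Lemma 3.** *Each worker satisfies $\operatorname{rms}(a^i)\le A\operatorname{rms}(\gamma^i)$, where $A=3/(1-4\alpha)$ in (O), $A=1700/\varepsilon$ in (S), and $A=144/\varepsilon^2$ in (D).*

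*Proof.* Omit the index $i$, and put $X=\operatorname{rms}(a)$ and $\Gamma=\operatorname{rms}(\gamma)$. Configuration (S) is covered by Theorem 2(a).

In (O), Theorem 1 gives $\mathbb E\langle e_{k+1}^2\rangle\le\mathbb E\langle x_k^2\rangle-(1-4\alpha)\mathbb Ea_k^2$ for any references. Summing and applying (6) yields $(1-4\alpha)X^2\le2X\Gamma+3\Gamma^2$. Hence $X\le3\Gamma/(1-4\alpha)$.

In (D), use the potential
$$\Phi_{\rm D}(u)=\langle u^2\rangle+\lambda\langle|u|\rangle\langle u_+\rangle,\qquad \lambda=\frac{4\alpha\theta}{1+\alpha}\le(2-\varepsilon)\theta .$$
Condition on everything before the coin tosses of iteration $k$. Put $u=y_k\odot x_k$ and $u'=y_{k+1}\odot e_{k+1}$. For every outcome of the coins,
$$\langle|u'|\rangle\le(1+\theta)a,\qquad \langle u'_+\rangle\le\langle(y_{k+1}\odot x_k)_+\rangle+\theta a .$$
Whatever its input, the master repeats a given sign with probability at most $\varepsilon$. Thus $\mathbb E\langle(y_{k+1}\odot x_k)_+\rangle\le(a-P)+\varepsilon P=a-\alpha P$, and
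$$\mathbb E\big[\langle|u'|\rangle\langle u'_+\rangle\big]\le(1+\theta)^2a^2-\alpha aP .$$
Combine this with (4). The terms in $aP$ cancel by the choice of $\lambda$. Since $\varepsilon=12\theta$,
$$\mathbb E\Phi_{\rm D}(u')-\Phi_{\rm D}(u)\le\theta a^2\big[-2+\theta+(2-\varepsilon)(1+\theta)^2\big]\le\theta a^2(6\theta-\varepsilon)=-6\theta^2a^2 .$$

Adding the input $g_k$ changes $\langle|u|\rangle\langle u_+\rangle$ by at most $2(a_k+\gamma_k)\gamma_k$. By (6) and $\lambda\le1/6$, it increases $\mathbb E\Phi_{\rm D}$ by at most $\mathbb E[3a_k\gamma_k+4\gamma_k^2]$. Summing gives $6\theta^2X^2\le3X\Gamma+4\Gamma^2$, and therefore $X\le\Gamma/\theta^2$. $\square$

*Proof of Theorem 3.* Let $G$ be the left side of (2). Let $r_k=e_k+\frac1n\sum_ie_k^i$, where quantities without a superscript belong to the master.

**Total error.** The assumptions on the stochastic gradients give
$$\frac1n\sum_i\operatorname{rms}(\gamma^i)\le\Big(\frac1n\sum_i\operatorname{rms}(\gamma^i)^2\Big)^{1/2}\le\sqrt{2(G+\nu^2)} .$$
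The master's input has $\ell_\infty$-norm at most $\frac\theta n\sum_ia_k^i$, where $\theta$ is the workers' scale. Apply Theorem 2(a) to the master with $\xi_k=0$. Together with (5), Lemma 3 and Minkowski's inequality, this gives
$$\operatorname{rms}(r)\le2\sqrt2\,d\Big(1+\frac{1700\,\theta}\varepsilon\Big)A\sqrt{G+\nu^2}\le K\sqrt{G+\nu^2}. \tag{20}$$
The last inequality holds with $C_0=10^7$ in each configuration. In (O) we use $\varepsilon>3/4$.

**Descent.** Put $\tilde w_k=w_k-\eta r_k$. By (1), $\tilde w_0=w_0$ and $\tilde w_{k+1}=\tilde w_k-\frac\eta n\sum_ig_k^i$. Smoothness and conditional independence give
$$\mathbb EF(\tilde w_{k+1})\le\mathbb EF(\tilde w_k)-\eta\,\mathbb E\big[\nabla F(\tilde w_k)^\top\nabla F(w_k)\big]+\frac{L\eta^2}2\Big(\mathbb E\|\nabla F(w_k)\|^2+\frac{\sigma^2}n\Big).$$
We have $\|\nabla F(\tilde w_k)-\nabla F(w_k)\|\le L\eta\|r_k\|$. Sum over $k$, divide by $\eta T$, and apply Cauchy–Schwarz and (20). The result is
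$$\Big(1-\frac{L\eta}2\Big)G\le\Big(1-\frac{L\eta}2\Big)B+\tau G+\tau\nu\sqrt G .$$
Since $L\eta\le\tau\le1/4$, we have $1-L\eta/2-\tau\ge5/8$. Consequently $G\le p+q\sqrt G$, where
$$p=(1+1.6\tau)B\le1.4B,\qquad q=1.6\tau\nu .$$
This implies $\sqrt G\le\sqrt p+q$, and so $G\le p+q\sqrt p+q^2$. Inequality (2) follows.

For $\zeta=0$ and $\eta=1/(L\sqrt T)$, we have
$$B=\frac{2L\Delta+\sigma^2/n}{2\sqrt T-1},\qquad \tau=\frac{C_0d}{\kappa\sqrt T},\qquad \tau\nu=\frac{C_0\sigma\sqrt d}{\kappa\sqrt T}.$$
Substituting into (2), and bounding the minimum by the average, proves (3). $\square$
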